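\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\Large\bf Terrell's bound under slippage, and a characterization
of staggered lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-3em}

\begin{abstract}
\noindent
Terrell (1983) bounded the correlation of the minimum and the maximum of two
i.i.d.\ observations by one-half, and Papadatos (2022) found the smaller bound
that holds for a population of size $N$. We ask what happens when each
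observation is shifted by a constant of its own.

For $n\geq2$ arbitrarily shifted i.i.d.\ observations with finite non-zero
variance, we prove that the average covariance of distinct order statistics is at
most one-half of their average variance. Apart from the rectangular case with
equal shifts, equality holds exactly for uniform distributions on finite lattices,
with shifts spaced by $1/(n+1)$ of the span. This follows from a sharp lower bound
for the total variance of the order statistics of any independent, square
integrable variables, for which we find all cases of equality. For $n=2$ and a
symmetric parent, the ratio above is Pearson's coefficient. Without symmetry,
Pearson's coefficient of the sample extremes has least upper bound $1/\sqrt n$,
both for shifted and for stochastically ordered independent observations.
\end{abstract}
{\footnotesize {\it MSC}: Primary 60E15; 62E10; Secondary 62G30.}

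\section{Introduction and main results}
\label{sec.1}

Let $X_{1:n}\leq\cdots\leq X_{n:n}$ be the order statistics of independent random
variables $X_1,\ldots,X_n$, $n\geq2$. We write $\rho_{ij}$ for the Pearson
correlation of $X_{i:n}$ and $X_{j:n}$, whenever both have finite non-zero
variance. For identically distributed observations, Terrell (1983) proved that
$\rho_{12}\leq1/2$ when $n=2$ and the parent is continuous. Sz\'ekely and M\'ori
(1985) then obtained, for any parent,
\begin{equation}
\label{SM}
\rho_{ij}\leq\sqrt{\frac{i}{j}\cdot\frac{n+1-j}{n+1-i}},\qquad 1\leq i<j\leq n,
\end{equation}
with equality only for rectangular distributions (uniform on an interval).
Their argument computes a maximal correlation; see Papadatos and Xifara (2013) for
a unified treatment. Call a distribution {\it discrete rectangular with span}
$h>0$ if it is uniform on a set $\{x+h,\ldots,x+Nh\}$, $N\geq2$. The loss caused by
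sampling from a finite population is known exactly for $n=2$.

\begin{theo}[Papadatos, 2022]
\label{theo.P}
If $X_1,X_2$ are drawn with replacement from $N$ numbers, not all equal, then
$\rho_{12}\leq(N^2-1)/(2N^2+1)$. Equality holds if and only if the $N$ numbers form
an arithmetic progression.
\end{theo}

Two draws from a lattice can tie, so it is natural to ask whether the loss is due
to the ties or to the discreteness. The ties are removed by sliding the second
lattice a little. If $X_1$ is uniform on $\{1,\ldots,N\}$ and $X_2$ is uniform on
$\{1+\delta,\ldots,N+\delta\}$, a short calculation (Remark \ref{rem.HDG}) gives
\begin{equation}
\label{third}
\rho_{12}=\frac{N^2-(1-3\delta)^2}{2N^2+(1-3\delta)^2},\qquad 0\leq\delta\leq1.
\end{equation}
Thus a shift by one-third of the span recovers Terrell's constant exactly, for
every $N$, and no shift in (\ref{third}) exceeds it. In this note we find the
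inequality behind this fact, for every sample size.

\begin{defi}[Slippage sample; pooled correlation]
\label{def.slip}
A {\it slippage sample} with parent $F$ is given by $X_k=Z_k+\delta_k$,
$k=1,\ldots,n$, where the $Z_k$ are i.i.d.\ from $F$, with variance
$\sigma^2\in(0,\infty)$, and the shifts $\delta_k$ are arbitrary real constants.
Its {\it pooled correlation} is
\[
\bar\rho:=\frac{\binom n2^{-1}\sum_{i<j}\Cov(X_{i:n},X_{j:n})}
{n^{-1}\sum_{i}\Var X_{i:n}}.
\]
\end{defi}

\begin{theo}
\label{theo.main}
Every slippage sample of size $n\geq2$ satisfies
\begin{equation}
\label{main}
\bar\rho\leq\frac12;\qquad\text{equivalently,}\qquad
\sum_{i=1}^n\Var X_{i:n}\geq\frac{2n}{n+1}\,\sigma^2 .
\end{equation}
Equality holds if and only if either
\begin{itemize}
\item[(i)] $F$ is rectangular and the shifts are all equal; or
\item[(ii)] $F$ is discrete rectangular with some span $h$, and the shifts,
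arranged in increasing order, form an arithmetic progression with step $h/(n+1)$.
\end{itemize}
If $n=2$ and $F$ is symmetric about some point, then $\bar\rho=\rho_{12}$.
\end{theo}

One inequality, in which $N$ does not appear, therefore characterizes the
continuous and the discrete rectangular distributions together. It is not a
consequence of a maximal correlation bound (Remark \ref{rem.max}). We shall deduce
it from Theorem \ref{theo.general}, which assumes no relation among the
distributions: for any independent, square integrable $X_k$ with quantile functions
$Q_k$, and $U$ uniform on $(0,1)$,
\begin{equation}
\label{general}
\sum_{i=1}^n\Var X_{i:n}\geq\frac{2n}{n+1}\Var\bar Q(U),
\qquad \bar Q:=\frac{Q_1+\cdots+Q_n}{n}.
\end{equation}

For identically distributed observations, (\ref{general}) is not new. When $n=2$ it
is the covariance bound of Papathanasiou (1990), which Balakrishnan and
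Balasubramanian (1993) showed to be equivalent to the bound of Hartley and David
(1954) and Gumbel (1954). For general $n$ it follows from the fact that the
Bernstein--Durrmeyer operator of degree $n-1$ has second eigenvalue $(n-1)/(n+1)$;
see Derriennic (1981). Those arguments need a common parent. We know of no earlier
version of (\ref{general}) for different distributions, nor of case (ii).

Pearson's coefficient behaves differently if the parent is not symmetric. The next
result covers all slippage samples, since the observations may be numbered
according to their shifts.

\begin{theo}
\label{theo.st}
Let $X_1,\ldots,X_n$ be independent, with distribution functions
$F_1\geq\cdots\geq F_n$. The following bounds hold whenever the correlations are
defined.
\begin{itemize}
\item[(a)] For $i<j$ we have
$\rho_{ij}\leq\big\{1-\binom{j-1}{i}\big/\binom ni\big\}^{1/2}$. In particular,
\begin{equation}
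\label{st}
\rho_{1j}\leq\sqrt{\frac{n+1-j}{n}},\qquad \rho_{in}\leq\sqrt{\frac in}.
\end{equation}
The constants in (\ref{st}) are best possible, even among slippage samples with a
two-point parent.
\item[(b)] If, in addition, each $X_k$ is drawn uniformly from its own list of
$N\geq2$ numbers (ties allowed), then
\begin{equation}
\label{stN}
\rho_{1n}\leq\sqrt{\frac{(N-1)^{n-1}}{N^n-(N-1)^n}},
\end{equation}
and this constant is best possible for every $n$ and $N$.
\end{itemize}
\end{theo}

So, for stochastically ordered observations, Terrell's $1/2$ becomes $1/\sqrt2$,
and the constant of Theorem \ref{theo.P} becomes $\sqrt{(N-1)/(2N-1)}$. The bound
$1/n$ that (\ref{SM}) gives for the extremes becomes $1/\sqrt n$. The closest
earlier results concern the proportional hazards model, where heterogeneity has the
opposite effect: it weakens the dependence of $X_{j:n}$ on $X_{1:n}$. See Dolati,
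Genest and Kochar (2008) for $j=n$, and Kochar (2022) for all $j$. We do not claim
that the bound in (a) is sharp when $1<i<j<n$.

\section{Proof of Theorem \ref{theo.main}}
\label{sec.2}

Until the last paragraphs of this section, $X_1,\ldots,X_n$ are arbitrary
independent variables with finite variances. We shall write the difference of the
two sides of (\ref{general}) as a sum of five nonnegative terms. Two familiar
devices are used: the projection of a rank statistic on single observations, as in
H\'ajek (1968), and the weighted Cauchy--Schwarz argument behind Chernoff-type
variance bounds, as in Cacoullos and Papathanasiou (1985).

We may take $X_k=Q_k(U_k)$, where $U,U_1,\ldots,U_n$ are i.i.d.\ uniform on
$(0,1)$. Write $k\prec l$ if $X_k<X_l$, or if $X_k=X_l$ and $U_k<U_l$. Almost
surely this is a total order on the indices. The ranks $R_k:=1+\#\{l:l\prec k\}$
then form a permutation, and $X_k=X_{R_k:n}$. For $k\neq l$ put
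\[
V_{kl}:=\PP(k\prec l\mid U_l).
\]
Since $Q_k$ is nondecreasing, the values of $U_k$ for which $k\prec l$ form, for
given $U_l$, an initial subinterval of $(0,1)$. Hence, almost surely,
\begin{equation}
\label{threshold}
k\prec l\iff U_k<V_{kl},\qquad\qquad l\prec k\iff U_k>V_{kl}.
\end{equation}

Fix real numbers $c_1,\ldots,c_n$, and define
\[
\eta_k(u):=\E(c_{R_k}\mid U_k=u),\qquad
\bar\eta:=\frac1n\sum_{k=1}^n\eta_k,\qquad
W:=\sum_{k=1}^n\E\Var(c_{R_k}\mid U_k).
\]
For $k\neq l$ let
\[
M_{kl}:=\#\{r\neq k,l:\ r\prec l\},\qquad
D_{kl}:=\E\big(c_{M_{kl}+2}-c_{M_{kl}+1}\mid U_l\big).
\]
Both $V_{kl}$ and $D_{kl}$ are bounded functions of $U_l$, and $M_{kl}$ does not
involve $U_k$. Finally, let $(K,L)$ be uniform on the $n(n-1)$ ordered pairs of
distinct indices, independently of the $U_k$. Set $(V,D):=(V_{KL},D_{KL})$, and let
$(V',D')$ be an independent copy of $(V,D)$. The first lemma shows that this one
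random pair controls both the conditional means and the conditional variances.

\begin{lem}[Rank representation]
\label{lem.rank}
For almost all $u\in(0,1)$,
\begin{equation}
\label{eta}
\bar\eta(u)=c_1+(n-1)\,\E\big[D\,\I(V<u)\big].
\end{equation}
Moreover,
\begin{equation}
\label{bessel}
W\geq n(n-1)\,\E\big[V(1-V)D^2\big].
\end{equation}
Equality holds in (\ref{bessel}) if and only if, for every $l$ and conditionally on
almost every value of $U_l$, the variable $c_{R_l}$ is a.s.\ an affine function of
the indicators $\I(k\prec l)$, $k\neq l$.
\end{lem}

\begin{proof}
The indices $l\prec k$ have ranks $1,\ldots,R_k-1$, and $R_l=M_{kl}+1$ for each of
them. By telescoping and (\ref{threshold}),
\[
c_{R_k}=c_1+\sum_{l\neq k}\I(V_{kl}<U_k)\big(c_{M_{kl}+2}-c_{M_{kl}+1}\big).
\]
Condition the $l$-th term first on $(U_k,U_l)$ and then on $U_k$. This gives
$\eta_k(u)=c_1+\sum_{l\neq k}\E[D_{kl}\I(V_{kl}<u)]$, and (\ref{eta}) follows on
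averaging over $k$.

Now fix $l$ and condition on $U_l$. The indicators $B_k:=\I(k\prec l)$, $k\neq l$,
are then independent, with means $V_{kl}$. Since $R_l=1+M_{kl}+B_k$, with $M_{kl}$
conditionally independent of $B_k$,
\[
\Cov(c_{R_l},B_k\mid U_l)=V_{kl}(1-V_{kl})D_{kl}.
\]
Bessel's inequality for the orthogonal variables $B_k-V_{kl}$ yields
\[
\Var(c_{R_l}\mid U_l)\geq\sum_{k\neq l}V_{kl}(1-V_{kl})D_{kl}^2,
\]
with equality exactly when $c_{R_l}$ is affine in the $B_k$. Take expectations and
sum over $l$.
\end{proof}

Let
\[
\kappa(v,v'):=\Cov\big(\I(U>v),\I(U>v')\big)=\min\{v,v'\}-vv'.
\]
This kernel is nonnegative on $[0,1]^2$ and positive on $(0,1)^2$. In the i.i.d.\
case $V$ is uniform, so that $\E\kappa(v,V)=v(1-v)/2$. The next lemma shows that no
choice of the $n$ distributions gives a larger value.

\begin{lem}
\label{lem.inv}
For $0\leq v\leq1$, let $\Delta(v):=\PP(U_K\leq v<U_L,\ L\prec K)$. Then
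\[
\E\kappa(v,V)=\tfrac12v(1-v)-\Delta(v).
\]
In particular, $\Delta$ is continuous.
\end{lem}

\begin{proof}
By (\ref{threshold}), $\E\min\{v,V\}=\PP(U_K\leq v,\ K\prec L)$. The part of this
event on which $U_L\leq v$ has probability $v^2/2$, because $K$ and $L$ can be
interchanged. The part on which $U_L>v$ has probability $v(1-v)-\Delta(v)$. Taking
$v=1$ shows that $\E V=1/2$, and subtracting $v\,\E V$ gives the result.
\end{proof}

From now on, a function on $(0,1)$ that appears under $\E$ or $\Var$ without an
argument is evaluated at $U$.

\begin{lem}[Five-term representation]
\label{lem.five}
Put $e_k:=Q_k-\eta_k$ and $\bar e:=\bar Q-\bar\eta$. For any $c_1,\ldots,c_n$,
\begin{equation}
\label{five}
\sum_{i=1}^n\E(X_{i:n}-c_i)^2=\frac{2n}{n+1}\Var\bar Q+T_1+T_2+T_3+T_4+T_5,
\end{equation}
where each of the following terms is nonnegative:
\begin{align*}
T_1&:=\sum_{k=1}^n\E(e_k-\bar e)^2+n(\E\bar e)^2,\\
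T_2&:=\frac{n(n+1)}{n-1}\Var\Big(\bar\eta-\frac{n-1}{n+1}\,\bar Q\Big),\\
T_3&:=W-n(n-1)\,\E\big[V(1-V)D^2\big],\\
T_4&:=2n(n-1)\,\E\big[\Delta(V)D^2\big],\\
T_5&:=n(n-1)\,\E\big[(D-D')^2\kappa(V,V')\big].
\end{align*}
\end{lem}

\begin{proof}
We have $T_3\geq0$ by (\ref{bessel}), and the other signs are clear. The left side
of (\ref{five}) equals $\sum_k\E(X_k-c_{R_k})^2$. Conditioning the $k$-th term on
$U_k$, we find that it equals
\begin{equation}
\label{step1}
\sum_{k=1}^n\E e_k^2+W=n\Var\bar e+T_1+T_3+n(n-1)\,\E\big[V(1-V)D^2\big].
\end{equation}
By (\ref{eta}), $\Var\bar\eta=(n-1)^2\,\E[DD'\kappa(V,V')]$. Insert
$2DD'=D^2+D'^2-(D-D')^2$ and apply Lemma \ref{lem.inv} to get
\[
\frac{2\Var\bar\eta}{(n-1)^2}
=\E\big[V(1-V)D^2\big]-2\,\E\big[\Delta(V)D^2\big]
-\E\big[(D-D')^2\kappa(V,V')\big].
\]
Thus the last term of (\ref{step1}) is $\frac{2n}{n-1}\Var\bar\eta+T_4+T_5$.
Finally, expanding the variances shows that
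\[
n\Var(\bar Q-\bar\eta)+\frac{2n}{n-1}\Var\bar\eta
=\frac{2n}{n+1}\Var\bar Q+T_2.\qedhere
\]
\end{proof}

We now describe the distributions for which all five terms vanish.

\begin{defi}[Staggered family]
\label{def.stag}
Let $\C$ be a closed subset of $[0,1]$ containing $0$, $1$ and at least one other
point. The components of $[0,1]\setminus\C$ are called {\it gaps}. Attach to each
gap $I$ a permutation $\pi_I$ of $\{1,\ldots,n\}$, and define nondecreasing
functions $q_1,\ldots,q_n$ on $(0,1)$ by
\[
q_k(u):=
\begin{cases}
u, & u\in\C,\\[.5ex]
\alpha+\dfrac{\pi_I(k)}{n+1}\,(\beta-\alpha), & u\text{ in the gap }I=(\alpha,\beta).
\end{cases}
\]
We call $(q_1,\ldots,q_n)$ a {\it staggered family}.
\end{defi}

The average $\bar q:=n^{-1}\sum_kq_k$ is the identity on $\C$ and sends each gap to
its midpoint. In particular, it is non-constant and $\E\bar q=1/2$.

\begin{theo}
\label{theo.general}
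Let $X_1,\ldots,X_n$, $n\geq2$, be independent with finite variances, not all zero.
Then (\ref{general}) holds. Equality holds if and only if there are a staggered
family and constants $\mu\in\mathbb R$, $\tau>0$ such that $Q_k=\mu+\tau q_k$
almost everywhere, for every $k$. In that case $\E X_{i:n}=\mu+\tau i/(n+1)$ for
every $i$.
\end{theo}

\begin{proof}
The inequality is (\ref{five}) with $c_i=\E X_{i:n}$.

{\it Necessity.} Suppose that $T_1=\cdots=T_5=0$ for these $c_i$. Since the $c_i$
are nondecreasing, $D\geq0$. The $Q_k$ are nondecreasing and not all constant, so
$\Var\bar Q>0$. Then $T_2=0$ gives $\Var\bar\eta>0$, and (\ref{eta}) shows that
$\PP(0<V<1,\ D>0)>0$. From $T_5=0$ we conclude that $D$ is a.s.\ equal to a
constant $\theta>0$ on the event $\{0<V<1\}$.

Let $\C:=\{v:\Delta(v)=0\}$, a closed set containing $0$ and $1$. Since $T_4=0$, we
have $V\in\C$ a.s. Hence $\C$ meets $(0,1)$, and $V_{kl}\in\C$ a.s.\ for all
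$k\neq l$. We claim that there are permutations $\pi_I$ such that, almost surely,
\begin{equation}
\label{order}
k\prec l\iff
\begin{cases}
\pi_I(k)<\pi_I(l), & \text{if $U_k$ and $U_l$ lie in the same gap $I$},\\
U_k<U_l, & \text{otherwise}.
\end{cases}
\end{equation}
Suppose first that $U_k<U_l$ do not lie in the same gap. Almost surely neither is an
endpoint of a gap, so the interval $(U_k,U_l)$ meets $\C$. It then contains a point
$v$ of a fixed countable dense subset of $\C$. As $\Delta(v)=0$ for all these $v$,
we get $k\prec l$ a.s.

Next consider the event that $U_k$ and $U_l$ both lie in a gap $I=(\alpha,\beta)$.
Since $V_{kl}\notin I$, (\ref{threshold}) shows that on this event
$\I(k\prec l)=\I(V_{kl}\geq\beta)$, a function of $U_l$ alone. Interchanging $k$
and $l$, we see that it is also a function of $U_k$ alone. By independence it is
a.s.\ constant there. These constants define a total order on the indices, because
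all $n$ uniforms fall in $I$ with positive probability. This proves (\ref{order}).

By (\ref{order}), almost surely,
\begin{equation}
\label{Vkl}
V_{kl}=
\begin{cases}
U_l, & U_l\in\C,\\
\beta, & U_l\in I=(\alpha,\beta),\ \ \pi_I(k)<\pi_I(l),\\
\alpha, & U_l\in I=(\alpha,\beta),\ \ \pi_I(k)>\pi_I(l).
\end{cases}
\end{equation}
Let $(q_k)$ be the staggered family defined by $\C$ and the $\pi_I$. Summing
(\ref{Vkl}) over $k\neq l$, we obtain
\begin{equation}
\label{meanrank}
\E(R_l\mid U_l=u)=(n+1)q_l(u)+1-2\bar q(u)\qquad\text{a.e.}
\end{equation}
Indeed, both sides equal $1+(n-1)u$ on $\C$, and
$1+(n-1)\alpha+(\pi_I(l)-1)(\beta-\alpha)$ on a gap $I=(\alpha,\beta)$.

Choose $v\in\C\cap(0,1)$. If $(0,v)$ contains a gap $I$, take $l$ with
$\pi_I(l)=n$. Otherwise $(0,v)\subset\C$, and we take any $l$. In both cases
(\ref{Vkl}) shows that, with positive probability, $0<V_{kl}<1$ for all $k\neq l$.
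Given such a value of $U_l$, the indicators $\I(k\prec l)$ take every value in
$\{0,1\}^{n-1}$ with positive probability. Since $T_3=0$, Lemma \ref{lem.rank} now
forces $c_1,\ldots,c_n$ to be an arithmetic progression. Its step equals $D$, so it
is $\theta$.

Consequently (\ref{meanrank}) gives
\[
\eta_k=\gamma+\theta\big\{(n+1)q_k-2\bar q\big\},\qquad
\bar\eta=\gamma+\theta(n-1)\bar q,
\]
with a constant $\gamma$ that does not depend on $k$. From $T_2=0$ we get
$\bar Q=\mu+\theta(n+1)\bar q$ for some $\mu$. From $T_1=0$ we then get
$Q_k=\eta_k+\bar Q-\bar\eta=\mu+\theta(n+1)q_k$ a.e., as required.

{\it Sufficiency.} We may assume that $Q_k=q_k$. Each $q_k$ fixes the points of
$\C$ and maps every gap into itself, so (\ref{order}) holds. Hence (\ref{Vkl}) and
(\ref{meanrank}) hold too. By (\ref{order}), $\Delta$ vanishes on $\C$, and by
(\ref{Vkl}), $V\in\C$ a.s. Thus $T_4=0$. Take $c_i=i/(n+1)$. Then $c_{R_l}$ is
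affine in the indicators and $D$ is constant, so $T_3=T_5=0$. By (\ref{meanrank}),
\[
e_k=\frac{2\bar q-1}{n+1}\quad(k=1,\ldots,n),\qquad
\bar\eta=\frac{(n-1)\bar q+1}{n+1},
\]
so $T_1=T_2=0$. Therefore (\ref{five}) reads
\[
\sum_{i=1}^n\Var X_{i:n}+\sum_{i=1}^n\Big(\E X_{i:n}-\frac{i}{n+1}\Big)^2
=\frac{2n}{n+1}\Var\bar Q.
\]
In view of (\ref{general}), the second sum vanishes and equality holds.
\end{proof}

We can now prove Theorem \ref{theo.main}. For a slippage sample, $Q_k=Q+\delta_k$,
where $Q$ is the quantile function of $F$, so $\Var\bar Q=\sigma^2$. Put
$\Sigma:=\sum_i\Var X_{i:n}$. The sum of the order statistics has variance
$n\sigma^2$, whence
\[
\bar\rho=\frac{n\sigma^2-\Sigma}{(n-1)\Sigma}.
\]
Thus the two forms of (\ref{main}) are equivalent, and both follow from
(\ref{general}).

Equality requires a staggered family in which every difference $q_k-q_l$ is a.e.\
constant. If there are no gaps, this is case (i). Suppose that there is a gap. The
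function $\max_kq_k-\min_kq_k$ is a.e.\ constant. It vanishes on $\C$ and equals
$(n-1)|I|/(n+1)$ on a gap of length $|I|$. Hence $\C$ has measure zero and all gaps
have the same length, so $\C=\{0,1/N,\ldots,1\}$ for some $N\geq2$. The signs of the
differences show that all the $\pi_I$ coincide. This is case (ii), with $h=\tau/N$.
Conversely, (i) and (ii) arise from these staggered families by a common change of
location and scale, so they give equality.

Finally, let $n=2$ and let $F$ be symmetric about $m$. Then $(X_1,X_2)$ has the same
distribution as $(a-X_2,a-X_1)$, where $a=2m+\delta_1+\delta_2$. Hence
$\Var X_{1:2}=\Var X_{2:2}$, and $\bar\rho=\rho_{12}$. \qed

\section{Proof of Theorem \ref{theo.st}}
\label{sec.3}

The first lemma turns an inequality for events into a bound on the correlation.
Criteria of this general kind, for the maximal correlation, are studied by Peyre
(2010).

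\begin{lem}
\label{lem.events}
Let $S\leq T$ be random variables with finite non-zero variances, and let
$0<\lambda\leq1$. If
\begin{equation}
\label{events}
\PP(S\leq s,\ T>t)\geq(1-\lambda)\,\PP(S\leq s)\,\PP(T>t)
\end{equation}
for all $s\leq t$, then the correlation of $S$ and $T$ is at most $\sqrt\lambda$.
\end{lem}

\begin{proof}
Let $G$ and $H$ be the distribution functions of $S$ and $T$. For $s\geq t$ the
left side of (\ref{events}) is $G(s)-H(t)$, and (\ref{events}) reads
$G(s)\{1-(1-\lambda)(1-H(t))\}\geq H(t)$. This follows from the case $s=t$. So
(\ref{events}) holds for all $s,t$.

The covariance of $\I(S\leq s)$ and $\I(T\leq t)$ equals
$G(s)(1-H(t))-\PP(S\leq s,T>t)$, and it also equals
$H(t)(1-G(s))-\PP(S>s,T\leq t)$. Hoeffding's covariance formula therefore gives
\begin{equation}
\label{hoeff}
\Cov(S,T)\leq\iint\min\big\{\lambda G(s)(1-H(t)),\ H(t)(1-G(s))\big\}\,ds\,dt.
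\end{equation}
For nonnegative $x,y,x',y'$ we have
\begin{equation}
\label{gram}
\min\{xy',x'y\}=\int_0^\infty y\,\I(zy<x)\ y'\,\I(zy'<x')\,dz.
\end{equation}
For $z>0$ define
\[
A_G(z):=\int(1-G(s))\,\I\big(z(1-G(s))<G(s)\big)\,ds,
\]
and define $A_H$ in the same way. By (\ref{gram}), Tonelli's theorem and
Hoeffding's formula, $\int_0^\infty A_G^2=\Var S$ and $\int_0^\infty A_H^2=\Var T$.
Likewise, the right side of (\ref{hoeff}) equals
$\int_0^\infty A_G(z/\lambda)A_H(z)\,dz$. By the Cauchy--Schwarz inequality, this
is at most $(\lambda\Var S\,\Var T)^{1/2}$.
\end{proof}

\begin{lem}
\label{lem.witness}
Let $X_1,\ldots,X_n$ be independent with $F_1\geq\cdots\geq F_n$. For $i<j$, the
pair $S=X_{i:n}$, $T=X_{j:n}$ satisfies (\ref{events}) with
$\lambda=1-\binom{j-1}{i}/\binom ni$. Under the assumption of Theorem
\ref{theo.st}(b), the pair $S=X_{1:n}$, $T=X_{n:n}$ satisfies (\ref{events}) with
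$\lambda=(N-1)^{n-1}/\{N^n-(N-1)^n\}$.
\end{lem}

\begin{proof}
Fix $s\leq t$, and put $x_k:=F_k(s)$, $y_k:=1-F_k(t)$ and $b:=n+1-j$. Then $x_k$ is
nonincreasing in $k$, and $y_k$ is nondecreasing. The event $\{T>t\}$ says that at
least $b$ observations exceed $t$. For a set $B$ of $b$ indices, let $E_B$ be the
event that $B$ consists of the $b$ largest indices $k$ with $X_k>t$. These events
partition $\{T>t\}$, and
\[
w(B):=\PP(E_B)=\prod_{k\in B}y_k\prod_{k\notin B,\ k>\min B}(1-y_k).
\]
Let $g(B)$ be the probability that $X_k\leq s$ for at least $i$ indices $k\notin B$.
Given $E_B$, the observations remain independent, and each $X_k$ with $k\notin B$ is
either unrestricted or conditioned on $X_k\leq t$. Its conditional probability of
being at most $s$ is thus at least $x_k$. Hence
\begin{equation}
\label{wg}
\PP(S\leq s,\ T>t)\geq\sum_Bw(B)g(B).
\end{equation}

Write each $B$ as an increasing $b$-tuple and order the tuples coordinatewise. They
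form a distributive lattice, whose order is generated by the moves that replace
some $k\in B$ by $k+1\notin B$. Such a move changes the factor $y_k(1-y_{k+1})$ of
$w(B)$ into $y_{k+1}$ or $y_{k+1}(1-y_k)$, and leaves the other factors alone. In
the definition of $g(B)$ it replaces $x_{k+1}$ by $x_k$. So $w$ and $g$ are both
nondecreasing.

By the inequality of Fortuin, Kasteleyn and Ginibre (1971), two nondecreasing
functions on a finite distributive lattice have nonnegative covariance under the
uniform measure. The right side of (\ref{wg}) is therefore at least $\PP(T>t)$ times
the average of $g$. On the event $\{S\leq s\}$, select $i$ indices with $X_k\leq s$.
An independent, uniformly chosen $B$ avoids them with probability
$\binom{n-b}{i}/\binom ni$. So the average of $g$ is at least
$\PP(S\leq s)\binom{j-1}{i}/\binom ni$, which proves the first assertion.

For the second assertion we have $i=b=1$. Write $w_k:=w(\{k\})$, and note that
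\[
g(\{k\})=\PP(S\leq s)-z_k,\qquad\text{where}\quad z_k:=x_k\prod_{r\neq k}(1-x_r).
\]
By (\ref{wg}), it suffices to show that
$\sum_kw_kz_k\leq\lambda\,\PP(S\leq s)\,\PP(T>t)$. Put $a:=1-1/N$. Every non-zero
$x_k$ or $y_k$ is at least $1/N$. Together with the monotonicity in $k$, this gives
\[
w_k\leq a\,w_{k+1},\qquad z_k\geq z_{k+1},\qquad
z_k\leq a^{k-1}x_k\prod_{r>k}(1-x_r).
\]
Apply Chebyshev's sum inequality, with weights $a^{n-k}$, to the nondecreasing
sequence $w_k/a^{n-k}$ and the nonincreasing sequence $z_k$. We get
\[
\sum_kw_kz_k\leq\frac{\big(\sum_kw_k\big)\big(\sum_ka^{n-k}z_k\big)}{\sum_ka^{n-k}}
\leq\frac{a^{n-1}(1-a)}{1-a^n}\ \PP(T>t)\sum_kx_k\prod_{r>k}(1-x_r).
\]
The last sum is $\PP(S\leq s)$, and the fraction in front is $\lambda$.
\end{proof}

The two lemmas give all the inequalities of Theorem \ref{theo.st}. It remains to
prove that (\ref{st}) and (\ref{stN}) are sharp.

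Fix any $i<j$ and $A>1$. Let $Z_k=-A$ with probability $\varepsilon$, and $Z_k=0$
otherwise. Take $\delta_k=-A$ for $k<i$, $\delta_k=0$ for $i\leq k<j$, and
$\delta_k=1$ for $k\geq j$. If all $Z_k$ vanish, then $(X_{i:n},X_{j:n})=(0,1)$. If
exactly one $Z_k$ is non-zero, this pair equals $(0,1)$, $(-A,1)$ or $(1-A,0)$,
according as $k<i$, $i\leq k<j$ or $k\geq j$. All other outcomes have total
probability $O(\varepsilon^2)$. Hence, with $b=n+1-j$ and as $\varepsilon\to0$,
\begin{gather*}
\Var X_{i:n}\sim\varepsilon\big\{(j-i)A^2+b(A-1)^2\big\},\qquad
\Var X_{j:n}\sim\varepsilon b,\\
\Cov(X_{i:n},X_{j:n})\sim\varepsilon b(A-1).
\end{gather*}
Letting $\varepsilon\to0$ and then $A\to\infty$, we find that $\rho_{ij}$ tends to
$\{(n+1-j)/(n+1-i)\}^{1/2}$. Changing the sign of all observations replaces $(i,j)$
by $(n+1-j,n+1-i)$. So, over slippage samples with a two-point parent,
\begin{equation}
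\label{lower}
\sup\rho_{ij}\geq\max\bigg\{\sqrt{\frac ij},\ \sqrt{\frac{n+1-j}{n+1-i}}\bigg\}.
\end{equation}
This matches (\ref{st}) when $i=1$ or $j=n$.

For (\ref{stN}), draw $X_1,\ldots,X_{n-1}$ from the list
$(-\varepsilon,0,\ldots,0)$ and $X_n$ from the list $(-\varepsilon,1,\ldots,1)$.
Then $X_{1:n}$ is an increasing affine function of the indicator that no observation
is negative, and $X_{n:n}\to\I(X_n=1)$ as $\varepsilon\to0$. These two events are
nested, with probabilities $a^n$ and $a$, where $a=1-1/N$. Their correlation is
$\{a^{n-1}(1-a)/(1-a^n)\}^{1/2}$, which is the constant in (\ref{stN}). \qed

\section{Concluding Remarks}
\label{sec.4}

\begin{rem}[Expectation bounds under slippage]
\label{rem.HDG}
Let $\bar\mu$ and $\bar\delta$ be the averages of the $\E X_k$ and of the
$\delta_k$. Since $\sum_i(X_{i:n}-\bar\mu)^2=\sum_k(X_k-\bar\mu)^2$, inequality
(\ref{main}) is equivalent to
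\[
\sum_{i=1}^n(\E X_{i:n}-\bar\mu)^2
\leq\sum_{k=1}^n(\delta_k-\bar\delta)^2+\frac{n(n-1)}{n+1}\,\sigma^2 .
\]
For $n=2$ it says that i.i.d.\ variables with variance $\sigma^2\in(0,\infty)$
satisfy
\[
\E|Z_2-Z_1+\delta|\leq\sqrt{\delta^2+4\sigma^2/3}.
\]
At $\delta=0$ this is the Hartley--David--Gumbel bound. For $\delta\neq0$, equality
characterizes the discrete rectangular distributions with span $3|\delta|$.

The same quantity gives (\ref{third}). For that pair,
$\E|X_2-X_1|=(N^2-1+3\delta)/(3N)$ and $\sigma^2=(N^2-1)/12$. Therefore
\[
\Cov(X_{1:2},X_{2:2})=\frac{(\E|X_2-X_1|)^2-\delta^2}{4}
=\frac{\sigma^2}{3}\Big(1-\frac{(1-3\delta)^2}{N^2}\Big),
\]
and, by symmetry, each of the two variances is $\sigma^2$ minus this covariance.
\end{rem}

\begin{rem}[Unequal probabilities]
Every probability vector yields a case of equality in (\ref{general}). Let
$p_1,\ldots,p_N>0$ have sum one, $N\geq2$, and let the independent variables $X_k$
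satisfy
\[
\PP\Big(X_k=p_1+\cdots+p_{r-1}+\frac{k\,p_r}{n+1}\Big)=p_r,\qquad r=1,\ldots,N.
\]
Their quantile functions form a staggered family, so Theorem \ref{theo.general}
gives
\[
\E X_{i:n}=\frac{i}{n+1},\qquad
\sum_{i=1}^n\Var X_{i:n}=\frac{n}{6(n+1)}\Big(1-\sum_{r=1}^Np_r^3\Big).
\]
Thus the ties in a sample from a known finite distribution can be broken by the
labels alone, without randomization, so that the expected order statistics are
exactly those of a standard uniform sample.
\end{rem}

\begin{rem}[Why maximal correlation does not apply]
\label{rem.max}
Take $n=2$ in case (ii) of Theorem \ref{theo.main}, with $X_1$ uniform on
$\{1,4,\ldots,3N-2\}$ and $X_2$ uniform on $\{2,5,\ldots,3N-1\}$. The residue of
$X_{1:2}$ modulo $3$ is non-degenerate and determines that of $X_{2:2}$. Hence the
maximal correlation of this extremal pair is $1$, although $\rho_{12}=1/2$.
\end{rem}

\begin{rem}[The role of pooling]
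For $n=3$, symmetry of the parent is not enough to preserve the individual bounds
(\ref{SM}). Let $X_1$, $X_2$, $X_3$ be uniform on $\{1,5\}$, $\{2,6\}$, $\{3,7\}$,
so that $\sigma^2=4$. The order statistics have variances $7/4$, $5/2$, $7/4$, whose
sum is $6$, as Theorem \ref{theo.main} predicts. However,
$\Cov(X_{1:3},X_{2:3})=5/4$, so $\rho_{12}^2=5/14$. This exceeds the value $1/3$
allowed by (\ref{SM}).
\end{rem}

\medskip
One question is left open. Theorem \ref{theo.st} determines the least upper bound of
$\rho_{ij}$ for stochastically ordered independent observations when $i=1$ or $j=n$,
and so for every pair when $n\leq3$. For $1<i<j<n$ we have proved only that it lies
between the right side of (\ref{lower}) and the bound in Theorem \ref{theo.st}(a).
We conjecture that (\ref{lower}) gives its true value, that is, that the product of
the two factors in (\ref{SM}) is replaced by the larger of them.

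\end{document}
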